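\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\calA{\mathcal A}
\def\calE{\mathcal E}
\def\calF{\mathcal F}
\def\calW{\mathcal W}
\def\calX{\mathcal X}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\title[Critical layers and controllability of neutral networks]{Critical layers and approximate controllability of neutral network systems with analytic coefficients}
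\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider transport networks of neutral type, controlled at the vertices, whose neutral term varies along the edges. All coefficients are analytic in space. The retarded term may couple the edges through discrete and distributed delays. Each edge has one neutral delay, with a real, nonconstant and nowhere vanishing coefficient. Under a generic condition on the stationary points of these coefficients, we give a necessary and sufficient condition for approximate controllability, in free time, of the whole state in $L^p$, $1<p<\infty$. The Hautus test and the usual rank condition at infinity do not suffice. Exactly one further rank condition is needed, on the segments of frequencies at which the neutral operator degenerates inside an edge. We deduce a formula for the least number of controls, show that controllability can be lost at any prescribed value of $p$, and obtain a condition on disjoint paths when the edges are coupled only at the vertices.
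\end{abstract}
\maketitle

\section{Introduction}

This paper is about the approximate controllability of the neutral network system
\begin{equation}\label{sys}
\begin{cases}
\partial_t\varrho=c(x)\partial_x\varrho+q(x)\varrho+\displaystyle\sum_{j=1}^m\int_{[-r_j,0]}L_j(\theta,x)\,z^j(t+\theta,x)\,d\gamma(\theta),\\[2mm]
c(1)\varrho(t,1)=\B\,c(0)\varrho(t,0)+Kv(t),\\[2mm]
\varrho(t,x)=R(x)\big(z^j(t,x)-d_j(x)z^j(t-r_j,x)\big)_{j=1}^m,
\end{cases}
\end{equation}
where $t>0$ and $0<x<1$. The component $z^j$ is a density on the $j$-th edge, and $c=\diag(c^j)$ contains the velocities. The matrix $\B\in\C^{m\times m}$ describes the vertices, where the control $v(t)\in\C^n$ acts through $K\in\C^{m\times n}$. The delays $r_j>0$ are arbitrary, $\gamma$ is a finite positive measure, the $L_j$ are column vectors, and $q,R$ are square matrices. The basic case is $R=I$. If all $r_j$ are equal, the unknown $Rz$ satisfies a system with the full neutral matrix $R\diag(d_j)R^{-1}$. The state consists of $\varrho(t,\cdot)$ and the history of $z$. Thus finitely many scalar controls have to steer a function of two variables.

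El Gantouh and Hadd \cite{EH} studied such networks with operator-valued kernels and with delayed inputs on the edges, neither of which is treated here. They proved well-posedness, expressed approximate controllability through the resolvent, and proposed a rank test. The matrix of that test \cite[Theorem 4.3]{EH} is built on a basis of the annihilator of a single vector. For a network this annihilator has infinite dimension, so the problem of finding a finite-dimensional test remained.

The answer is known when either the space variable or the delay is absent. For retarded and neutral equations in $\C^m$, approximate controllability amounts to two conditions: the Hautus test at every frequency, and a rank condition at infinity. See Manitius \cite{Man}, O'Connor and Tarn \cite{OT}, Salamon \cite{Sal} and Yamamoto \cite{Yam}. For flows in networks without delay, Kalman-type conditions were found in \cite{EKNS}. Chitour, Fueyo, Mazanti and Sigalotti \cite{CFMS} proved a Hautus-type criterion for arbitrary velocities, which is the same in every $L^p$, and Fueyo \cite{Fue} treated difference equations with distributed delays. These frequency criteria rest on a characteristic matrix that is entire.

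System \eqref{sys} behaves differently. At a frequency $\mu$, its neutral operator degenerates at each point where
\[
d_j(x)=e^{\mu r_j}.
\]
Borrowing a word from hydrodynamic stability, we call such a pair $(j,x)$ a \emph{critical layer}. The frequencies that have layers fill horizontal segments, called \emph{bands}. The characteristic matrix in general jumps across the bands and branches at their ends.

Our main result, Theorem \ref{main}, is a necessary and sufficient condition in this situation. We assume that the coefficients are analytic in $x$ and that the $d_j$ are real, nonconstant and nowhere zero. For sufficiency we also impose a generic condition on the stationary points of the $d_j$, which is void if there are none. Then \eqref{sys} is approximately controllable if and only if the two classical conditions hold and, at one point of each band,
\[
\dim\{\text{trajectories }e^{\mu t}(z(x),v)\text{ with }z\text{ analytic}\}=n-\#\{\text{critical layers at }\mu\}.
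\]
This is a rank condition on a finite matrix (Proposition \ref{rank}). The control time is free, and we claim no bound on it. The criterion has the following consequences.
\begin{itemize}
\item There must be at least as many controls as there are layers on any band. Corollary \ref{number} gives the exact least number of controls.
\item Suppose that the edges are coupled only at the vertices. One non-monotone $d_j$ then destroys controllability, even if every edge has its own control. If no $d_j'$ vanishes, the criterion is explicit, and it requires disjoint paths from the controls to the layers (Section \ref{app}).
\item The classical conditions can hold for an uncontrollable system on one edge (Example \ref{ex1}). For every $p_0\in(1,\infty)$, there is a network that is approximately controllable exactly when $p\le p_0$ (Example \ref{ex2}).
\end{itemize}

Two earlier lines of work are close to these phenomena. When $L_j=0$, the history is an ensemble of difference equations indexed by $x$. For ensembles it is known that repeated values of the drift call for more inputs \cite{DS,LZT}. On one edge with one delay, the dynamics along characteristics iterates a multiplication operator plus a Volterra operator. Kriete \cite{Kri} studied the corresponding cyclicity problem for Liv\v sic's dissipative model. Our proof uses three known ideas: the index formula for differential operators on holomorphic functions \cite{Kom,Mal}, the superposition of singular eigenfunctions \cite{Case}, and the treatment of small solutions by entire functions \cite{Hen,VL}.

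Section \ref{back} collects three lemmas from complex analysis. Section \ref{wp} contains the duality argument and the analysis near the layers. The criterion is proved in Section \ref{freq} and made explicit in Section \ref{app}.

\section{Some background on holomorphic families}\label{back}

The constants $C>0$ and $N\in\mathbb N$ may change from line to line.

\begin{lemma}\label{fred}
Let $P_\mu$ be a holomorphic family of bounded operators between Banach spaces, with $P_{\mu_0}$ Fredholm. On a small disc $U$ centred at $\mu_0$, the codimension of the range of $P_\mu$ has a constant value for $\mu\ne\mu_0$, not larger than its value at $\mu_0$.

If this constant is zero, $P_\mu$ has a holomorphic right inverse on $U\setminus\{\mu_0\}$ with at most a pole at $\mu_0$, and with no pole if $P_{\mu_0}$ is onto. Otherwise there is a holomorphic family of functionals on $U$, not identically zero, that annihilates the ranges.
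\end{lemma}

\begin{proof}
Write $P_\mu$ as a $2\times2$ block operator, using complements of the kernel and of the range of $P_{\mu_0}$. One block is invertible near $\mu_0$. Invertible holomorphic row and column operations therefore reduce $P_\mu$ to $I\oplus M(\mu)$, where $M$ is a finite holomorphic matrix. For $M$, the assertions are linear algebra over the field of meromorphic germs.
\end{proof}

\begin{lemma}\label{cont}
Let $h$ be holomorphic on $\{|s|<\rho_0,\ \im s\ne0\}$, with values in a Banach space $Z$. Consider the estimate
\begin{equation}\label{mod}
\|h(s)\|\le C|\im s|^{-N}.
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{mod} holds on one half-disc, the boundary value of $h$ from that half-disc exists as a $Z$-valued distribution of finite order.
\item[(ii)] Suppose that \eqref{mod} holds on both half-discs, and that $\ell\circ h$ extends holomorphically to the disc for all $\ell$ in a separating subset of $Z'$. Then $h$ extends holomorphically to a neighbourhood of $0$.
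\item[(iii)] If $h$ is holomorphic on the punctured disc and \eqref{mod} holds on a sequence of circles $|s|=\rho_k\to0$, then $h$ has at most a pole at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Theorem 3.1.11]{Hor}, whose proof applies to vector-valued functions. For the other parts, note that $|s^2-\rho^2|=2\rho|\im s|$ when $|s|=\rho$.

For (ii), fix $\rho<\rho_0$. The function $(s^2-\rho^2)^Nh(s)$ is bounded on $|s|=\rho$. Its Cauchy integral is holomorphic in $|s|<\rho$. Applying the functionals $\ell$ shows that this integral equals $(s^2-\rho^2)^Nh(s)$ off the real axis.

For (iii), let $h_-$ be the principal part of $h$. The function $(1-\rho_k^2/s^2)^Nh_-(s)$ is holomorphic for $|s|\ge\rho_k$, including at infinity, and is $O(\rho_k^{-N})$ on $|s|=\rho_k$. By the maximum principle, $h_-=O(\rho_k^{-N})$ on $|s|=2\rho_k$. Cauchy's estimates show that $h_-$ is a polynomial in $1/s$.
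\end{proof}

The last lemma is needed at the ends of the bands. Write $s=e^w$, where $0<\im w<\pi$ and $-\re w$ is large. Let $\calF$ be the set of functions
\[
\phi(w)=u_1(s)\,e^{wB(s)}\,u_2(s),
\]
where $B$ is a square matrix of any size, holomorphic at $s=0$, and the row $u_1$ and the column $u_2$ are meromorphic at $s=0$. Direct sums and Kronecker products show that $\calF$ is an algebra. Each of its elements is $O(|s|^{-N})$ for some $N$.

\begin{lemma}\label{lower}
If $\phi\in\calF$ is not identically zero, there are $N$ and $\rho_k\to0$ such that $|\phi(w)|\ge\rho_k^N$ whenever $|e^w|=\rho_k$ and $0<\im w<\pi$.
\end{lemma}

\begin{proof}
For each eigenvalue $\alpha$ of $B(0)$, let $\Pi_\alpha(s)$ be the Riesz projection of $B(s)$ for the eigenvalues near $\alpha$. Subtracting $\sum_\alpha\lfloor\re\alpha\rfloor\Pi_\alpha(s)$ from $B(s)$ multiplies $e^{wB(s)}$ by an invertible meromorphic matrix. So we may assume that $0\le\re\alpha<1$ for all $\alpha$. For small $s$,
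\[
\phi(w)=\frac1{2\pi i}\oint e^{w\lambda}u_1(s)(\lambda-B(s))^{-1}u_2(s)\,d\lambda ,
\]
where the contour consists of circles of small radius $\varepsilon$ around the $\alpha$. Expand the factor after $e^{w\lambda}$ in a Laurent series in $s$. The coefficients are rational in $\lambda$, with poles at the $\alpha$. Hence $\phi=\sum_ks^k\phi_k(w)$, where each $\phi_k$ is a sum of polynomials times $e^{\alpha w}$ and does not depend on $\varepsilon$. If $k_0$ is the first index with $\phi_{k_0}\not\equiv0$, then
\[
\phi(w)=s^{k_0}\big(\phi_{k_0}(w)+O(|s|^{1-\varepsilon})\big).
\]
As $\re w\to-\infty$, we have $\phi_{k_0}(w)=e^{bw}w^l(Q(w)+o(1))$. Here $0\le b<1$, $l\ge0$, and $Q(w)=\sum_jQ_je^{ib_jw}$ is a nonzero finite sum with real $b_j$.

Choose $t_0\in\R$ so that $Q$ has no zero on $t_0+i[0,\pi]$. By Dirichlet's approximation theorem, there are $t_k\to+\infty$ with $e^{ib_jt_k}\to1$ for all $j$. Then $|Q|$ is bounded below on $t_0-t_k+i[0,\pi]$ for large $k$. Taking $\varepsilon<1-b$ finishes the proof.
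\end{proof}

\section{Well-posedness and critical layers of neutral networks}\label{wp}

We fix $1<p<\infty$, with conjugate exponent $p'$. The following assumption is in force from now on.
\begin{itemize}
\item[\textbf{(A1)}] The functions $c,q,R,d_j$ and $L_j(\theta,\cdot)$ are holomorphic and uniformly bounded on a fixed complex neighbourhood of $[0,1]$, and $L_j$ is Borel in $\theta$. On $[0,1]$, each $c^j$ is positive, $R$ is invertible, and each $d_j$ is real, nonconstant and nowhere zero.
\end{itemize}
Put $a=1/\max_{j,\,x\in[0,1]}c^j(x)$ and $X=L^p(0,1;\C^m)$. The state $(\varrho(t),(z^j(t+\cdot))_j)$ belongs to
\[
\calX=X\times\prod_{j=1}^mL^p\big((-r_j,0)\times(0,1)\big).
\]

Well-posedness is of the kind proved in \cite[Section 3]{EH}, and can be seen directly. Replace the delay term in the first equation of \eqref{sys} by a source in $L^1(0,T;X)$. For $v\in L^p$, the method of characteristics gives a unique $\varrho\in C([0,T];X)$, which depends boundedly on the data. For $T<\min r_j$, the third equation expresses $z$ through $\varrho$ and the initial history. The $L^1(0,T;X)$ norm of the delay term is at most $CT^{1/p'}$ times the $L^p$ norm of $z$, initial history included. The contraction principle therefore applies for a fixed small $T$. Iteration gives a unique solution whose state is continuous in $\calX$, and exponentially bounded if $v$ has compact support.

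\begin{definition}
System \eqref{sys} is approximately controllable if the states reached from zero, at all times $t\ge0$ and with all $v\in L^p(0,t;\C^n)$, are dense in $\calX$.
\end{definition}

For $\mu\in\C$, let
\[
\Delta_\mu(x)=R(x)\diag\big(1-d_j(x)e^{-\mu r_j}\big),
\]
and let $\Lambda_\mu(x)$ be the matrix with columns $\int_{[-r_j,0]}e^{\mu\theta}L_j(\theta,x)\,d\gamma(\theta)$. For columns $z$ and rows $h$, define
\begin{align*}
T_\mu z&=(\mu-q)\Delta_\mu z-c(\Delta_\mu z)'-\Lambda_\mu z,&
\Gamma_\mu z&=(c\Delta_\mu z)(1)-\B(c\Delta_\mu z)(0),\\
T_\mu^*h&=\big((hc)'+h(\mu-q)\big)\Delta_\mu-h\Lambda_\mu,&
P_\mu(z,v)&=(T_\mu z,\ \Gamma_\mu z-Kv).
\end{align*}
Thus $e^{\mu t}(z,v)$ is a trajectory of \eqref{sys} exactly when $P_\mu(z,v)=0$. The map $\mu\mapsto T_\mu^*$ is entire with values in $\mathcal L(W^{1,p'},L^{p'})$. For $z\in W^{1,p}$ and $h\in W^{1,p'}$ with $h(0)=h(1)\B$, integration by parts gives
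\begin{equation}\label{green}
\int_0^1(T_\mu^*h)z\,dx=\int_0^1h\,T_\mu z\,dx+h(1)\Gamma_\mu z .
\end{equation}
We shall use the Banach space
\[
\calW=\{h\in W^{1,p'}(0,1;\C^{1\times m}):\ h(0)=h(1)\B,\ h(1)K=0\}.
\]

\begin{definition}
A \emph{layer} at $\mu$ is a pair $(j,x)$ with $x\in[0,1]$ and $d_j(x)=e^{\mu r_j}$. It is \emph{interior} if $0<x<1$, and \emph{stationary} if $d_j'(x)=0$. Let $\nu(\mu)$ be the number of layers at $\mu$, and let $\Sigma=\{\mu:\nu(\mu)>0\}$. A point of $\Sigma$ is a \emph{threshold} if one of its layers is stationary or is not interior. A \emph{band} is a connected component of $\Sigma$ with the thresholds removed.
\end{definition}

The set $\Sigma$ is a locally finite union of horizontal segments. It lies in a vertical strip, and its ordinates form finitely many arithmetic progressions. In particular, $\C\setminus\Sigma$ is connected and dense. Each horizontal line contains finitely many thresholds. The bands are open segments, and $\nu$ is constant on each of them. Our second assumption is used only for sufficiency.
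\begin{itemize}
\item[\textbf{(A2)}] If $(j,x)$ is a stationary layer at $\mu$, then it is interior, $d_j''(x)\ne0$, and all other layers at $\mu$ are interior and not stationary.
\end{itemize}
This holds if no $d_j'$ vanishes on $[0,1]$. It also holds in the generic case where the functions $r_j^{-1}\log|d_j|$ have only nondegenerate interior critical points, whose values differ from one another and from all the end values.

For $\mu\notin\Sigma$, put $A_\mu=c^{-1}(\mu-q-\Lambda_\mu\Delta_\mu^{-1})$ and define
\[
Y_\mu'=A_\mu Y_\mu,\quad Y_\mu(0)=I,\qquad H(\mu)=c(1)Y_\mu(1)-\B c(0),\qquad\chi(\mu)=\det H(\mu).
\]

\begin{lemma}\label{far}
Let $\eta>0$. On the set where $\dist(\mu,\Sigma)\ge\eta$, uniformly in $x\in[0,1]$,
\begin{equation}\label{den}
|1-d_j(x)e^{-\mu r_j}|\ge C^{-1}\max\{1,|e^{-\mu r_j}|\},\qquad A_\mu=\mu c^{-1}+O(1).
\end{equation}
The matrices $Y_\mu^{\pm1}$ are bounded on the intersection of this set with any vertical strip. Moreover, $|\chi(\mu)|\ge1$ when $\re\mu$ is large.
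\end{lemma}

\begin{proof}
For fixed $x$, we have $1-d_j(x)e^{-\mu r_j}=1-e^{-r_j(\mu-\mu_*)}$ with $\re\mu_*$ bounded, and all zeros of this function lie in $\Sigma$. This gives the first estimate. The second follows because the $j$-th column of $\Lambda_\mu$ is $O(\max\{1,|e^{-\mu r_j}|\})$.

Since $c$ is real and diagonal, solutions of $y'=A_\mu y$ satisfy
\[
(|y|^2)'=2\re\mu\,\langle c^{-1}y,y\rangle+O(|y|^2).
\]
This bounds $Y_\mu^{\pm1}$. It also gives $|Y_\mu(1)y|\ge e^{a\re\mu-C}|y|$ for $\re\mu\ge0$. Hence $|H(\mu)y|\ge|y|$ when $\re\mu$ is large.
\end{proof}

A functional on $\calX$ is a pair $(f,g)$, where $f\in L^{p'}(0,1)$ is a row and $g_j\in L^{p'}((0,r_j)\times(0,1))$. Its value on the state at time $t$ is
\[
\int_0^1f\varrho(t)\,dx+\sum_j\int_0^1\!\int_0^{r_j}g_j(s,x)z^j(t-s,x)\,ds\,dx .
\]
We associate with it the entire $L^{p'}$-valued function
\[
F_\mu=f\Delta_\mu+\Big(\int_0^{r_j}e^{-\mu s}g_j(s,\cdot)\,ds\Big)_{j=1}^m .
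\]

\begin{proposition}\label{dual}
For $\mu\notin\Sigma$ with $\chi(\mu)\ne0$, the problem
\begin{equation}\label{adj}
T_\mu^*h_\mu=F_\mu,\qquad h_\mu(0)=h_\mu(1)\B
\end{equation}
has a unique solution in $W^{1,p'}$, and $\chi(\mu)h_\mu$ is holomorphic on $\C\setminus\Sigma$. The functional $(f,g)$ annihilates all reachable states if and only if $h_\mu\in\calW$ for all large $\re\mu$.
\end{proposition}

\begin{proof}
The differential equation reads $(h_\mu cY_\mu)'=F_\mu\Delta_\mu^{-1}Y_\mu$. So \eqref{adj} is equivalent to
\begin{equation}\label{formula}
\begin{aligned}
h_\mu(1)H(\mu)&=\int_0^1F_\mu\Delta_\mu^{-1}Y_\mu,\\
(h_\mu cY_\mu)(x)&=h_\mu(1)\B c(0)+\int_0^xF_\mu\Delta_\mu^{-1}Y_\mu .
\end{aligned}
\end{equation}
This proves the first assertion. Now start from the zero state with a compactly supported control. The Laplace transforms satisfy $P_\mu(\hat z,\hat v)=0$ for large $\re\mu$. The value of $(f,g)$ on the state is a continuous function of $t$ with Laplace transform $\int_0^1F_\mu\hat z\,dx$. By \eqref{green}, this equals $h_\mu(1)K\hat v(\mu)$. Since $v$ is arbitrary, the second assertion follows.
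\end{proof}

We turn to the behaviour near $\Sigma$. Suppose that $\mu_0\in\Sigma$ has no stationary layer, and write $\mu=\mu_0+s$. Each layer $(j,x_0)$ gives a holomorphic root $\xi(s)$ of $d_j(\xi)=e^{\mu r_j}$ with $\xi(0)=x_0$. This root is real for real $s$, and $\xi'(0)\ne0$. Denote these roots by $\xi_k$. For small $s$, and for $x$ in a complex neighbourhood of $[0,1]$,
\begin{equation}\label{poles}
\|\Delta_\mu^{-1}(x)\|+\|A_\mu(x)\|\le\sum_k\frac{C}{|x-\xi_k(s)|},\qquad \im\xi_k(s)=\big(\xi_k'(0)+O(|s|)\big)\im s .
\end{equation}
We call a point of a band \emph{ordinary} if any two roots that agree at $s=0$ agree identically. The other points form a discrete subset of the band.

\begin{lemma}\label{near}
Suppose that $\mu_0\in\Sigma$ has no stationary layer.
\begin{enumerate}
\item[(i)] For small nonreal $s$, the supremum norms of $\Delta_\mu^{-1}$ and $Y_\mu^{\pm1}$ on $[0,1]$, and the $W^{1,p'}$ norm of $\chi(\mu)h_\mu$, are $O(|\im s|^{-N})$.
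\item[(ii)] If $\mu_0$ is ordinary, the restrictions of $\chi$ to $\pm\im s>0$ extend to holomorphic functions $\chi^\pm\not\equiv0$ near $\mu_0$.
\item[(iii)] There are $N$ and $\rho_k\to0$ such that $|\chi(\mu_0+s)|\ge\rho_k^N$ for all nonreal $s$ with $|s|=\rho_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{poles}, $\int_0^1\|A_\mu\|\,dx\le C\log(1/|\im s|)$. Gronwall's inequality and \eqref{formula} give (i).

At an ordinary point, there is only one moving pole near the position of each layer. It stays on one side of the real axis while $\im s$ has a fixed sign. Thus $Y_\mu(1)$ can be computed along a fixed path that makes small detours on the opposite sides. This extends $\chi$ holomorphically. The extension is nonzero, since $\C\setminus\Sigma$ is connected and $\chi\not\equiv0$. This proves (ii).

For (iii), we show that the entries of $Y_{\mu_0+e^w}(1)$ belong to $\calF$. Cut $[0,1]$ at the positions of the layers at $\mu_0$, and at a small distance $\delta$ from them. On a piece that contains no layer, the transfer matrix of $y'=A_\mu y$ is holomorphic at $s=0$. After a translation, and possibly a reflection, any other piece is $[0,\delta]$. The poles in $|x|\le\delta$ then lie among points
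\[
\xi_k(s)=\alpha_ks+O(s^2),\qquad\alpha_k\in\R\setminus\{0\}.
\]
Fix $M>2\max|\alpha_k|$. For $\im s>0$, replace $[0,\delta]$ by the following path. Go straight from $0$ to $-iMs$, follow the shorter circular arc to $M|s|$, and continue along the real axis to $\delta$. This deformation crosses no pole when $s$ is small. Indeed, the sector swept out lies between the arguments $0$ and $\arg s-\pi/2$. If $\alpha_k>0$, then $\arg\xi_k$ is positive and close to $\arg s$. If $\alpha_k<0$, it is negative and close to $\arg s-\pi$.

On the first segment put $x=-iMs\tau$, with $0\le\tau\le1$. By \eqref{poles}, the coefficient $-iMsA_\mu(-iMs\tau)$ is holomorphic and uniformly bounded for all small complex $s\ne0$. So the transfer matrix of this segment is holomorphic and invertible at $s=0$.

On the annulus $M|s|\le|x|\le\delta$, we have $\|A_\mu(x)\|\le C/|x|$. Let $V(s,x)$ be the multivalued fundamental matrix there with $V(s,\delta)=I$. Its monodromy can be computed on $|x|=\delta$, so it is holomorphic and invertible at $s=0$. Write it as $e^{2\pi iB(s)}$ with $B$ holomorphic. Then $V(s,x)x^{-B(s)}$ is single-valued. Its value at $x=-iMs$ is holomorphic in a punctured disc, and is $O(|s|^{-N})$ by Gronwall's inequality. Hence it is meromorphic, and
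\[
V(s,-iMs)=Z(s)e^{wB(s)}
\]
with $Z$ and $Z^{-1}$ meromorphic at $0$. Therefore the transfer matrix of $[0,\delta]$ and its inverse have entries in $\calF$.

It follows that $\chi(\mu_0+e^w)\in\calF$. Changing the signs of the $\alpha_k$ gives $\chi(\mu_0-e^w)\in\calF$. Apply Lemma \ref{lower} to the product of these two functions. Each factor is $O(|s|^{-N})$, so both have the required lower bound for the same radii.
\end{proof}

Finally, we let $P_\mu$ act on holomorphic functions. Put
\[
\calE(\mu)=\{(z,v):\ z\text{ is analytic on }[0,1],\ v\in\C^n,\ P_\mu(z,v)=0\},
\]
and $\Omega_\varepsilon=\{x\in\C:\dist(x,[0,1])<\varepsilon\}$. Call $\varepsilon$ \emph{admissible} for $\mu$ if the coefficients are holomorphic near $\overline\Omega_{2\varepsilon}$, the matrices $c$ and $R$ are invertible there, and all zeros of $\det\Delta_\mu$ in $\overline\Omega_{2\varepsilon}$ lie in $[0,1]$. Every small $\varepsilon$ is admissible. Let $\calA$ be the Banach space of $\C^m$-valued functions that are continuous on $\overline\Omega_\varepsilon$ and holomorphic inside. Polynomials are dense in $\calA$. Let $\calA^1=\{z\in\calA:z'\in\calA\}$. From now on we regard $P_\mu$ as an entire family of operators
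\[
P_\mu:\calA^1\times\C^n\longrightarrow\calA\times\C^m .
\]

\begin{lemma}\label{index}
If $\varepsilon$ is admissible for $\mu$, then $P_\mu$ is Fredholm with kernel $\calE(\mu)$. Its index is $n-\tilde\nu$, where $\tilde\nu$ counts the zeros of $\det\Delta_\mu$ in $[0,1]$ with multiplicity.

On a band we have $\dim\calE(\mu)\ge n-\nu(\mu)$, with equality exactly when $P_\mu$ is onto. Equality holds either nowhere on the band, or everywhere outside a discrete subset of it.
\end{lemma}

\begin{proof}
The embedding $\calA^1\subset\calA$ is compact. So $P_\mu$ is a compact perturbation of $(z,v)\mapsto(-c\Delta_\mu z',0)$. Differentiation from $\calA^1$ to $\calA$ has index $m$, and multiplication by $c\Delta_\mu$ has index $-\tilde\nu$. The two finite-dimensional factors add $n-m$. A solution of $T_\mu z=0$ that is analytic on $[0,1]$ continues to $\Omega_{2\varepsilon}$, because the equation is regular on the ring $\Omega_{2\varepsilon}\setminus[0,1]$. This identifies the kernel.

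On a band, $\tilde\nu=\nu$. Hence $\dim\calE(\mu)-n+\nu$ is the codimension of the range. The same $\varepsilon$ is admissible at nearby points of the band, since the roots $\xi_k$ stay real. By Lemma \ref{fred} and connectedness, the codimension is constant outside a discrete subset of the band, and is not smaller on that subset.
\end{proof}

\section{Frequency domain characterization of approximate controllability}\label{freq}

\subsection{The criterion}

\begin{theorem}\label{main}
Let $1<p<\infty$, and assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}. System \eqref{sys} is approximately controllable if and only if the following conditions hold.
\begin{enumerate}
\item[(a)] $\rank[\B,K]=m$.
\item[(b)] For every $\mu\in\C$, the only $h\in\calW$ with $T_\mu^*h=0$ is $h=0$.
\item[(c)] Every band contains a point $\mu$ at which $\dim\calE(\mu)=n-\nu(\mu)$.
\end{enumerate}
The three conditions are necessary even without \textbf{\emph{(A2)}}.
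\end{theorem}

Condition (a) is the rank condition at infinity, and (b) is the Hautus test. At each $\mu$, condition (b) is finite-dimensional, since $h$ solves a regular linear differential equation between consecutive layers. Only (b) involves $p$.

\begin{proof}[Proof of sufficiency]
Let $(f,g)$ annihilate the reachable states. By Proposition \ref{dual} and the connectedness of $\C\setminus\Sigma$, the function $\mu\mapsto h_\mu$ is meromorphic on $\C\setminus\Sigma$ with values in $\calW$. We show that it is entire, and then that it vanishes.

\emph{Step 1: there are no poles.} Suppose that $h_\mu$, or a holomorphic extension of it, has a pole at some $\mu_0\in\C$. Since $T_\mu^*h_\mu=F_\mu$ is entire, the leading Laurent coefficient is a nonzero element of $\calW$ annihilated by $T_{\mu_0}^*$. This contradicts (b).

Let $S\subset\Sigma$ be the closed set of points near which $h_\mu$ has no holomorphic extension. If $Q_\mu$ is a right inverse of $P_\mu$ and $\psi$ is a $\C^m$-valued polynomial, then \eqref{green} gives, for $\mu\notin\Sigma$,
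\begin{equation}\label{weak}
\int_0^1h_\mu\psi\,dx=\int_0^1F_\mu z_\mu\,dx,\qquad\text{where }(z_\mu,v_\mu)=Q_\mu(\psi,0).
\end{equation}

\emph{Step 2: $S$ is countable.} By (c) and Lemmas \ref{near}(ii) and \ref{index}, all but countably many $\mu_0\in\Sigma$ are ordinary points at which $P_{\mu_0}$ is onto and $\chi^\pm(\mu_0)\ne0$. Near such a point $Q_\mu$ can be chosen holomorphic. So the left side of \eqref{weak} extends holomorphically to a disc that does not depend on $\psi$. By Lemma \ref{near}(i), $h_\mu$ satisfies \eqref{mod} in $\calW$. Lemma \ref{cont}(ii) shows that $\mu_0\notin S$.

\emph{Step 3: $S$ has no isolated point.} Let $\mu_0$ be isolated in $S$. By Step 1, it suffices to show that the singularity is at most a pole. If $\mu_0$ has no stationary layer, this follows from Lemma \ref{near}(i), (iii) and Lemma \ref{cont}(iii).

Suppose that $\mu_0$ has a stationary layer $(j,x_0)$, and choose $\varepsilon$ admissible for $\mu_0$. By (A2), for small real $s$ of a suitable sign, the double root $x_0$ splits into two real roots of $d_j(x)=e^{(\mu_0+s)r_j}$. All other roots stay real and interior. Hence $\mu_0+s$ lies in a band, and $\varepsilon$ is still admissible. By (c) and Lemma \ref{index}, $P_\mu$ is onto at points arbitrarily close to $\mu_0$. Lemma \ref{fred} gives a right inverse with at most a pole at $\mu_0$, of order $k$ say. By \eqref{weak}, the Laurent coefficients of $h_\mu$ of index less than $-k$ annihilate all polynomials. They therefore vanish.

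A closed countable subset of $\C$ without isolated points is empty. Thus $h_\mu$ is entire.

\emph{Step 4: $h_\mu$ vanishes.} The row $y=h_\mu c$ solves $y'=-yA_\mu+F_\mu\Delta_\mu^{-1}$. By \eqref{den}, the last term is bounded in $L^{p'}$ when $\mu$ stays at a positive distance from $\Sigma$. For large $|\re\mu|$, the differential inequality for $|y|$ and H\"older's inequality give
\begin{align*}
|y(x)|&\le e^{-a|\re\mu|x/2}|y(0)|+C|\re\mu|^{-1/p}&&\text{if }\re\mu>0,\\
|y(x)|&\le e^{-a|\re\mu|(1-x)/2}|y(1)|+C|\re\mu|^{-1/p}&&\text{if }\re\mu<0 .
\end{align*}
We have $h_\mu(1)[\B,K]=[h_\mu(0),0]$. By (a), the quantities $|y(0)|$ and $|y(1)|$ are therefore comparable. Consequently there is $\omega>0$ such that
\begin{equation}\label{decay}
\|h_\mu\|_\infty\le C|\re\mu|^{-1/p}\qquad\text{for }|\re\mu|\ge\omega .
\end{equation}
We may also assume that $|\chi|\ge1$ on the line $\re\mu=\omega$.

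Choose $\eta>0$ and $\tau_k\to+\infty$ so that the lines $\im\mu=\tau_k$ have distance at least $2\eta$ from $\Sigma$. Consider the rectangle $|\re\mu|<\omega+1$, $|\im\mu|<\eta$. By Lemma \ref{far} and \eqref{formula}, both $\chi(\mu+i\tau_k)$ and $\|\chi(\mu+i\tau_k)h_{\mu+i\tau_k}\|_\infty$ are bounded on it, uniformly in $k$. A subsequence of $\chi(\cdot+i\tau_k)$ converges locally uniformly, and its limit is nonzero at $\omega$. Choose a horizontal segment in the rectangle that joins the lines $\re\mu=\pm\omega$ and avoids the zeros of the limit. Along the subsequence, $\|h_\mu\|_\infty$ is uniformly bounded on the translates of this segment by $i\tau_k$.

The same argument applies with $\tau_k\to-\infty$. The maximum principle and \eqref{decay} now show that $\|h_\mu\|_\infty$ is bounded on $\C$. By Liouville's theorem and \eqref{decay}, $h_\mu\equiv0$, and so $F_\mu\equiv0$. Letting $\mu\to+\infty$ gives $f=0$. Uniqueness of the Laplace transform then gives $g=0$.
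\end{proof}

For necessity we construct solutions of the adjoint equation that the controls cannot see. Let $\phi\in C^1([0,\infty);\calW)$ be exponentially bounded together with its derivative. Put
\[
\sigma=\big(\partial_t\phi+\partial_x(\phi c)-\phi q\big)R .
\]
Extend $\phi$ and $\sigma$ by zero to $t<0$, and define
\[
g_j(t)=\sigma_j(t)-d_j\sigma_j(t-r_j)-\int_{[-r_j,0]}\phi(t+\theta)L_j(\theta,\cdot)\,d\gamma(\theta).
\]

\begin{lemma}\label{hidden}
If $\phi\not\equiv0$ and $g_j(t)=0$ for all $j$ and all $t>r_j$, then \eqref{sys} is not approximately controllable.
\end{lemma}

\begin{proof}
Let $f=\phi|_{t=0}$. Taking Laplace transforms gives $T_\mu^*\hat\phi(\mu)=F_\mu$. Hence $h_\mu=\hat\phi(\mu)\in\calW$ for large $\re\mu$. By Proposition \ref{dual}, $(f,g)$ annihilates the reachable states. It is not zero, because $h_\mu\not\equiv0$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
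If (b) fails, apply Lemma \ref{hidden} to $\phi=e^{\mu t}h$.

\emph{Failure of }(a). Take a row $\beta\ne0$ with $\beta\B=0$ and $\beta K=0$. Let $0<\delta<\min\{a,r_1,\dots,r_m\}$ and $0\ne\zeta\in C_c^\infty(0,\delta)$. For $t\ge0$ we solve
\begin{equation}\label{backward}
d_j\sigma_j(t)=-\int_{[-r_j,0]}\phi(t+r_j+\theta)L_j(\theta,\cdot)\,d\gamma(\theta),\qquad\phi(t,1)=\zeta(t)\beta .
\end{equation}
For $y=\phi c$, this has the form $\partial_xy+(\partial_ty)c^{-1}=\mathcal Vy$. At each fixed $x$, the operator $\mathcal V$ is bounded in the supremum norm and commutes with $\partial_t$. Its value at time $t$ involves only times $\ge t$. Integration along characteristics gives
\[
y_j(t,x)=y_j\Big(t+\int_x^1\frac1{c^j},\,1\Big)-\int_x^1(\mathcal Vy)_j\Big(t+\int_x^\xi\frac1{c^j},\,\xi\Big)\,d\xi .
\]
This is a Volterra equation in $x$. Its Picard iterates, started from zero, converge uniformly with all their time derivatives. The equation then shows that the limit is smooth in $t$ with values in $C^1[0,1]$. Every iterate vanishes where $t+a(1-x)\ge\delta$. Therefore $\phi(t,0)=0$ for $t\ge0$, so that $\phi(t)\in\calW$. Also $\phi$ and $\sigma$ vanish for $t\ge\delta$. By \eqref{backward}, $g_j(t)=0$ for $t>r_j$, and Lemma \ref{hidden} applies.

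\emph{Failure of }(c). We build a family of singular eigenfunctions and average it over the frequency. Choose an ordinary point $\mu_0$ of a band on which (c) fails, and an admissible $\varepsilon$. By Lemmas \ref{fred} and \ref{index}, on a disc $U$ centred at $\mu_0$ there is a holomorphic family $(\lambda_\mu,\beta_\mu)\in\calA'\times\C^{1\times m}$, not identically zero, with
\begin{equation}\label{coker}
\lambda_\mu(T_\mu z)+\beta_\mu\Gamma_\mu z=0\quad(z\in\calA^1),\qquad\beta_\mu K=0 .
\end{equation}
We have $\lambda_\mu\not\equiv0$, because $\Gamma_\mu$ is onto near $\mu_0$.

For $x\notin\overline\Omega_\varepsilon$, let $\Theta_\mu(x)$ be the row with entries $(2\pi i)^{-1}\lambda_\mu\big(e_j/(x-\cdot)\big)$, where the $e_j$ are the coordinate vectors. For $\psi$ holomorphic on $\Omega_{2\varepsilon}$, Cauchy's formula gives
\begin{equation}\label{cauchy}
\lambda_\mu(\psi)=\oint_{\partial\Omega_{3\varepsilon/2}}\Theta_\mu\psi\,dx .
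\end{equation}
Insert this in \eqref{coker} and integrate by parts. We find that
\begin{equation}\label{inhom}
\Phi_\mu:=T_\mu^*\Theta_\mu+\frac1{2\pi i}\Big(\frac{\beta_\mu}{x-1}-\frac{\beta_\mu\B}{x}\Big)c\Delta_\mu
\end{equation}
has zero contour integral against every polynomial. Hence $\Phi_\mu(x)$ extends holomorphically to $U\times\Omega_{2\varepsilon}$.

Let $\xi_k$ now run over the distinct roots at $\mu_0$. Choose small disjoint discs $O_k\subset\Omega_\varepsilon$ centred at $\xi_k(0)$, with closed real diameters $I_k\subset(0,1)$. Let $O_k'$ be the concentric closed discs of half the radius. Shrink $U$ so that each $\xi_k$ stays in the interior of $O_k'$. We regard \eqref{inhom} as a linear differential equation for $\Theta_\mu$. It continues $\Theta_\mu$, holomorphically in $(\mu,x)$, to the ring $\Omega_{2\varepsilon}\setminus([0,1]\cup\bigcup O_k')$.

Let $\Theta_\mu^+$ and $\Theta_\mu^-$ be the values on the upper and lower sides of $(0,1)\setminus\bigcup O_k'$. Their difference solves the homogeneous equation, so it is analytic up to $0$ and $1$. By variation of constants, $\Theta_\mu$ grows at most logarithmically at these two points. Thus \eqref{inhom} gives
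\[
\Theta_\mu'=-\frac{\beta_\mu}{2\pi i(x-1)}+O\big(\big|\log|x-1|\big|\big),\qquad
\Theta_\mu'=\frac{\beta_\mu\B}{2\pi ix}+O\big(\big|\log|x|\big|\big)
\]
near $1$ and near $0$, respectively. Integrating around small circles, we obtain
\begin{equation}\label{ends}
(\Theta_\mu^--\Theta_\mu^+)(1)=\beta_\mu,\qquad(\Theta_\mu^--\Theta_\mu^+)(0)=\beta_\mu\B .
\end{equation}

On the half of $U$ where $\im\xi_k<0$, the function $\Theta_\mu$ continues through the upper half of $O_k$. This defines $\Theta_\mu^+$ on all of $I_k$. On the other half of $U$, we define $\Theta_\mu^-$ on $I_k$ in the same way from below. Solving \eqref{inhom} from an end of $I_k$ and using Lemma \ref{near}(i), we see that both functions satisfy \eqref{mod} in $C^1(I_k)$, after shrinking $U$. By Lemma \ref{cont}(i), they have boundary values on the horizontal diameter $U_0$ of $U$. Near the ends of $I_k$, these agree with the values already defined. We therefore obtain a distribution
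\[
\mathsf h=\Theta^--\Theta^+
\]
in the variable $\mu\in U_0$, of finite order and with values in $C^1[0,1]$. By \eqref{coker} and \eqref{ends}, its values lie in $\calW$. Both $\Theta^\pm$ solve \eqref{inhom}, whose other terms are holomorphic on all of $U$. Hence $T_\mu^*\mathsf h=0$.

To see that $\mathsf h\ne0$, shrink the contour in \eqref{cauchy} to the circles $\partial O_k$ and the two sides of the rest of $[0,1]$. The integral over each half-circle is holomorphic on $U$. On the corresponding half of $U$, it can be replaced by the integral of $\Theta_\mu^\pm\psi$ over $I_k$. Passing to boundary values gives
\[
\int_0^1\langle\mathsf h,\zeta\rangle\psi\,dx=\int_{U_0}\zeta(\mu)\lambda_\mu(\psi)\,d\mu,\qquad\zeta\in C_c^\infty(U_0).
\]
The right side is nonzero for some $\zeta$ and some polynomial $\psi$. For this $\zeta$, put $\phi(t)=\langle\mathsf h,\zeta(\mu)e^{\mu t}\rangle$. This is a nonzero smooth $\calW$-valued function, and its derivatives are exponentially bounded. For $t>r_j$ we have $g_j(t)=\langle(T_\mu^*\mathsf h)_j,\zeta e^{\mu t}\rangle=0$. Lemma \ref{hidden} completes the proof.
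\end{proof}

\subsection{A rank condition and the number of controls}

Fix $\mu$ in a band, and let $x_1<\dots<x_l$ be the distinct positions of its layers. The matrix $A_\mu$ has at most a simple pole at each $x_i$. Let $k_i$ be an integer not smaller than the norm of the residue, and let $C_i$ be a small circle around $x_i$. Continue $Y_\mu$ from $0$ to $1$, passing above the $x_i$. Let $Y_i$ be its value at the leftmost point of $C_i$, and let $\widetilde Y_i$ be its value after one turn around $C_i$. Stack the blocks
\[
\widetilde Y_i-Y_i,\qquad\int_{C_i}(x-x_i)^k\Delta_\mu^{-1}Y_\mu\,dx\qquad(1\le i\le l,\ 0\le k\le k_i),
\]
with the integrals taken along that turn, to form a matrix $\mathsf N(\mu)$ with $m$ columns.

\begin{proposition}\label{rank}
Under \textbf{\emph{(A1)}}, condition \emph{(c)} holds if and only if every band contains a point $\mu$ with
\[
\rank\begin{pmatrix}c(1)Y_\mu(1)-\B c(0)&-K\\ \mathsf N(\mu)&0\end{pmatrix}=m+\nu(\mu).
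\]
\end{proposition}

\begin{proof}
The solutions of $T_\mu z=0$ near $0$ are $z=\Delta_\mu^{-1}Y_\mu y$ with $y\in\C^m$. The equation $(\widetilde Y_i-Y_i)y=0$ says that $Y_\mu y$ is single-valued around $x_i$. In that case it is meromorphic, by Gronwall's inequality, and its leading exponent is an eigenvalue of the residue. So $z$ has a pole of order at most $k_i+1$, and the integrals vanish exactly when its principal part does. The kernel of the displayed matrix is therefore isomorphic to $\calE(\mu)$. The matrix has $m+n$ columns, which gives the result.
\end{proof}

Let $\mathfrak m_p(\mu)$ be the dimension of the space of $h\in W^{1,p'}$ with $T_\mu^*h=0$ and $h(0)=h(1)\B$. Note that if any control matrix makes \eqref{sys} approximately controllable, then $K=I$ does.

\begin{corollary}\label{number}
Assume \textbf{\emph{(A1)}} and \textbf{\emph{(A2)}}, and suppose that \eqref{sys} is approximately controllable for $K=I$. The least $n$ for which it is approximately controllable with some $K\in\C^{m\times n}$ is
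\[
n_*=\max\Big\{m-\rank\B,\ \max_{\mu\in\C}\mathfrak m_p(\mu),\ \max_{\text{bands}}\nu\Big\}.
\]
For $n\ge n_*$, it is approximately controllable for almost every $K\in\C^{m\times n}$.
\end{corollary}

\begin{proof}
Conditions (a), (b) and (c) give the three lower bounds. Now let $n\ge n_*$. Then (a) holds for almost every $K$.

Put $P_\mu^0z=(T_\mu z,\Gamma_\mu z)$. At an ordinary point, a nonzero analytic element of $\ker P_\mu^0$ forces $\chi^+(\mu)=0$. Call a point of a band \emph{good} if $P_\mu^0$ is injective there and $P_\mu$ is onto for $K=I$. All but countably many points of $\Sigma$ are good. Near a good point, the annihilator of the range of $P_\mu^0$ has dimension $\nu$. It has a holomorphic basis, by the reduction in Lemma \ref{fred}. Its elements $(\lambda,\beta)$ are determined by $\beta$. For a given $K$, the operator $P_\mu$ fails to be onto exactly when $\beta K=0$ for some such $\beta\ne0$.

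The triples $(\mu,[\beta],K)$ with $\mu$ good and $\beta K=0$ form countably many manifolds, of real dimension
\[
1+2(\nu-1)+2n(m-1)<2mn .
\]
Their projection to $\C^{m\times n}$ is a null set. So for almost every $K$, the operator $P_\mu$ is onto at every good point. This gives (c). By \eqref{green}, it also gives (b) at the good points.

The remaining $\mu$ with $\mathfrak m_p(\mu)>0$ form a countable set, since those outside $\Sigma$ are zeros of $\chi$. At each of them, $h\mapsto h(1)$ is injective on the solution space, by (b) for $K=I$. As $n\ge\mathfrak m_p(\mu)$, condition (b) holds there for almost every $K$.
\end{proof}

\section{Application: networks coupled only at the vertices}\label{app}

In this section $R=I$, the matrix $q$ is diagonal, and each $L_j$ is a scalar multiple of $e_j$. The matrix $\B$ is arbitrary. In particular, it may be the weighted adjacency matrix of the line graph that expresses the Kirchhoff conditions in \cite[Section 5]{EH}. At a nonstationary layer $(j,x)$, the residue of $(A_\mu)_{jj}$ is
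\[
\kappa=\frac{e^{\mu r_j}(\Lambda_\mu)_{jj}(x)}{c^j(x)\,d_j'(x)} .
\]
We call $\kappa$ the \emph{exponent} of the layer. When $(A_\mu)_{jj}$ has no pole on $[0,1]$, put
\[
E_j(\mu)=\frac{c^j(1)}{c^j(0)}\exp\int_0^1(A_\mu)_{jj}\,dx .
\]
If no $d_j'$ vanishes on $[0,1]$, each edge carries at most one layer at $\mu$. Let $J(\mu)$ be the set of edges that carry one. We assign columns to edge $j$ by the following table.
\[
\begin{array}{l|l}
\text{situation on edge }j&\text{columns}\\\hline
\text{no layer, or a layer with }\kappa=0&E_j(\mu)e_j-\B e_j\\
\text{a layer with }\kappa\ne0\text{ and }\re\kappa\ge-1/p&e_j\text{ and }\B e_j\\
\text{an interior layer with }\re\kappa<-1/p&\text{none}\\
\text{a layer at }x=1\text{ with }\re\kappa<-1/p&e_j\\
\text{a layer at }x=0\text{ with }\re\kappa<-1/p&\B e_j
\end{array}
\]

\begin{theorem}\label{diag}
Assume \textbf{\emph{(A1)}}, and let the edges be coupled only at the vertices. If some $d_j$ is not monotone, then \eqref{sys} is not approximately controllable, whatever $\B$ and $K$ are. If no $d_j'$ vanishes on $[0,1]$, it is approximately controllable if and only if the following conditions hold.
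\begin{enumerate}
\item[(a)] $\rank[\B,K]=m$.
\item[(b$'$)] For every $\mu\in\C$, the columns in the table and those of $K$ span $\C^m$.
\item[(c$'$)] Every band contains a point $\mu$ at which no exponent is a positive integer and
\begin{equation}\label{deleted}
\rank\big[(E_j(\mu)e_j-\B e_j)_{j\notin J(\mu)},\ K\big]=m .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ lie in a band. Near a layer $(j,x_0)$, a nonzero solution of the $j$-th equation of $T_\mu z=0$ is $(x-x_0)^{\kappa-1}$ times a nonvanishing analytic function. Let $J'$ be the set of edges that carry a layer whose exponent is not a positive integer. On these edges the only analytic solution is zero. On every other edge the analytic solutions form a line. The vertex conditions are $m$ linear equations, so
\[
\dim\calE(\mu)\ge n-|J'|\ge n-\nu(\mu).
\]
Equality holds throughout exactly when $|J'|=\nu(\mu)$ and the vertex conditions are independent. If $d_j$ is not monotone, some band has two layers on edge $j$, and (c) fails. If no $d_j'$ vanishes, then (A2) holds, and the count shows that (c) is equivalent to (c$'$).

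Now let $\mu$ be arbitrary and $T_\mu^*h=0$. If $(A_\mu)_{jj}$ has no pole, the solutions on edge $j$ form a line, and $h_j(0)=E_j(\mu)h_j(1)$. Otherwise, on each side of the layer, $h_j$ is a multiple of $|x-x_0|^{-\kappa}$ times a nonvanishing analytic function, with $\kappa\ne0$. A nonzero multiple belongs to $W^{1,p'}$ exactly when $\re\kappa<-1/p$. In that case it vanishes at $x_0$, and the multiples on the two sides are independent.

Put $\beta=h(1)$. The boundary condition gives $h_j(1)=\beta e_j$ and $h_j(0)=\beta\B e_j$, and these values determine $h_j$. Thus the solutions in $\calW$ correspond bijectively to the rows $\beta$ that annihilate $K$ and the columns of the table. So (b) is equivalent to (b$'$).
\end{proof}

Condition \eqref{deleted} can be read on the graph. Form a directed graph whose nodes are the $n$ controls and the $m$ edges. Draw an arc from control $l$ to edge $j$ if $K_{jl}\ne0$, and from edge $k$ to edge $j$ if $\B_{jk}\ne0$. The next result is in the spirit of the path description of generic rank in \cite{vdW}.

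\begin{corollary}
In the setting of Theorem \ref{diag}, assume that no $d_j'$ vanishes on $[0,1]$. If \eqref{sys} is approximately controllable, then for every band there are $\nu(\mu)$ node-disjoint paths from controls to the edges in $J(\mu)$. Conversely, suppose that such paths exist for every band. Then \eqref{deleted} holds at some point of every band, for almost all values of the nonzero entries of $\B$ and $K$.
\end{corollary}

\begin{proof}
A nonzero term of a nonzero maximal minor in \eqref{deleted} gives an injection $\pi$ from the edges to the nodes outside $J(\mu)$. For each $j$, either $\pi(j)=j$ or there is an arc from $\pi(j)$ to $j$. Start at $j\in J(\mu)$ and iterate $\pi$. Since $j$ is not in the image of the injection $\pi$, the orbit never repeats, and so it ends at a control. Different starting points give disjoint orbits.

Conversely, fix a point of a band. Give weight $1$ to the arcs of the paths and weight $0$ to all other arcs. Since $E_j(\mu)\ne0$, the matrix in \eqref{deleted} then has rank $m$. So one of its maximal minors is a nonzero polynomial in the weights. There are only countably many bands, and the result follows.
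\end{proof}

In the following examples $c=I$ and $q=0$.

\begin{example}\label{ex1}
On one edge, with $\ell\in\C$, consider
\[
(\partial_t-\partial_x)\varrho=\ell z(t-1,x),\qquad\varrho=z(t,x)-(1+x)z(t-1,x),\qquad\varrho(t,1)=v(t).
\]
Since $K=1$, conditions (a) and (b$'$) hold for every $\ell$. Every layer has exponent $\ell$. Hence the system is approximately controllable if and only if $\ell\notin\{1,2,3,\dots\}$. In particular, (c) does not follow from (a) and (b).

The failure at $\ell=1$ can be checked by hand. The function $y=(\partial_t-\partial_x)z$ then satisfies $y(t,x)=(1+x)y(t-1,x)$. So $y$ vanishes on every trajectory that starts from zero.
\end{example}

\begin{example}\label{ex2}
Fix $p_0\in(1,\infty)$. Let one control feed an open edge and a loop, so that $\B=\diag(0,1)$ and $K=(1,1)^\top$. Take $r_1=r_2=1$, $d_1=\frac12+x$ and $d_2=2+x$. Let the retarded term be $-z^1(t-1,x)/p_0$ on the first edge and zero on the second. The exponents are then $-1/p_0$ and $0$, and $E_2(\mu)=e^\mu$. Conditions (a) and (c$'$) hold.

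The second edge always contributes the column $(e^\mu-1)e_2$, so (b$'$) can fail only when $e^\mu=1$. At these frequencies the first edge has a layer at $x=\frac12$. It contributes $e_1$ if $p\le p_0$, and no column otherwise. The system is therefore approximately controllable if and only if $p\le p_0$.
\end{example}

\begin{example}
Place two edges in series, with $K=e_1$, $\B e_1=e_2$ and $\B e_2=0$. Take $L_1=L_2=0$ and $d_1=d_2=-1-x$. Conditions (a) and (b$'$) hold, and so does (c$'$) on every band with one layer. The layers of edge $j$ occur on the segments
\[
r_j^{-1}\big([0,\log2]+(2k+1)\pi i\big),\qquad k\in\mathbb Z .
\]
A band with two layers exists exactly when $r_1/r_2$ is a quotient of two odd integers. The system is approximately controllable for all other ratios, and for none of these.
\end{example}

\end{document}
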